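# The KL-exponent of spectral functions on affine subspaces of Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral function has the same Kurdyka–Łojasiewicz (KL) exponent as the symmetric function that induces it. We ask how much of this transfer principle survives when the diagonal of the variable is prescribed, or when several spectral functions with different centres are added. We show that a piecewise quadratic spectral function has KL-exponent 3/4 at every point of any affine subspace whose normal space is a Jordan subalgebra or, more generally, a Lie triple system. The exponent is sharp and independent of the rank. It requires no convexity, constraint qualification or strict complementarity. As an application, we obtain the sharp rate $O(k^{-1/2})$ for alternating projections between a prescribed spectrum and a prescribed diagonal. We also classify sums of spectral functions of linear combinations of the variables. Their worst-case exponent is 1/2, 3/4 or 1, according to the linear dependencies among the combinations.

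## 1 Introduction

Let $\mathcal E$ be a Euclidean Jordan algebra of rank $r$, such as the space $\mathcal S^r$ of real symmetric matrices. Write $\lambda(x)$ for the eigenvalues of $x\in\mathcal E$ in nonincreasing order. A symmetric function $f$ on $\mathbb R^r$ induces the *spectral function* $F=f\circ\lambda$.

Lourenço and Takeda [17] proved that $f$ and $F$ have the same KL-exponent, the number that governs the convergence rate of many first-order methods. For instance, $F$ has exponent 1/2 when $f$ is piecewise quadratic. They presented their theorem as a first step towards composite problems, in which $F$ is coupled with another term.

Here we study the coupled problem
$$
\min_{x\in\mathcal E}\quad \Phi(x)=F(x)+\delta_{\mathcal L}(x), \tag{P}
$$
where $\delta_{\mathcal L}$ is the indicator function of an affine subspace $\mathcal L$. After adding variables, (P) also covers objectives such as
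$$
F(x)+G(x-a),\qquad F(x)+\tfrac12\|\operatorname{diag}x-b\|^2,
$$
where $G$ is a second spectral function.

For arbitrary $\mathcal L$, no rank-independent bound is possible. Sturm's examples [23] show that the exponent of $\Phi$ can be exponentially close to 1 even when $F$ is the squared distance to the semidefinite cone. Many common constraints, however, are tied to the algebra: they prescribe the diagonal of a matrix, its partial traces, or the sum of several matrices. This leads to our question.

> *Which linear couplings keep the KL-exponent of a spectral function away from 1, uniformly in the rank, and how much is lost?*

### 1.1 Previous works

Li and Pong [16] obtained the exponent 1/2 for piecewise quadratic functions on $\mathbb R^r$, and a chain rule for smooth submersions. Josz and Ouyang [14] extended the chain rule to maps of constant rank and added a rule for group symmetries. In general, the eigenvalue map restricted to $\mathcal L$ is neither smooth nor of constant rank.

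For composite problems with a spectral term, quadratic growth or the exponent 1/2 is known under strict complementarity or similar regularity assumptions. See Cui, Ding and Zhao [6], Yu, Li and Pong [25], and Ito and Lourenço [12]. Without regularity, facial reduction gives error bounds for convex problems in terms of the singularity degree [23].

The exponent 3/4 has appeared in several other settings:

- Neeman's gradient inequality for torus actions [18];
- Hadamard and square parametrizations of convex problems [20, 19];
- global minima of overparametrized matrix factorization [14];
- piecewise linear-quadratic functions on a sphere, in the work of Chen, Pan and Qi [4].

The last of these is closest in form to our main theorem, and we also work on one polyhedral cell at a time. To our knowledge, none of these results gives a rank-independent exponent at all stationary points of $F(x)+G(x-a)$, or of $F$ on matrices with a prescribed diagonal.

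### 1.2 Contributions of this work

There are three contributions.

The first is Theorem 11. If $f$ is piecewise quadratic and the normal space of $\mathcal L$ is a Lie triple system, then $\Phi$ has exponent 3/4 at every point of its domain, including degenerate saddle points. The function $f$ may be nonconvex, discontinuous and extended-valued. The rank, the $k$-th largest eigenvalue and differences of Ky Fan norms are all covered, and so is $-\log\det$. Under a constraint qualification, the exponent improves to 1/2 unless eigenvalues of a multiplier collide. The main tool is an approximate commutation principle, Proposition 10.

The second consists of applications to composite objectives and to alternating projections, in Corollaries 13 and 14.

The third is a complete answer to our question for sums $\sum_jF_j(\ell_j(x)+a_j)$, where the $\ell_j$ are scalar linear combinations of variables in $\mathcal E$ (Theorem 16). Within this family, Theorem 11 accounts for every case that has a rank-independent exponent. In particular, sums of two shifted piecewise quadratic spectral functions have exponent 3/4, while sums of three admit no uniform exponent.

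Sections 2 and 3 collect the analytic and algebraic tools. Section 4 treats (P), and Section 5 treats sums.

## 2 Preliminaries

### 2.1 Notation

Functions take values in $\mathbb R\cup\{+\infty\}$, and "lsc" means lower semicontinuous. For an affine subspace $N$, we write $\Pi_N$ for the orthogonal projection onto the *linear* subspace parallel to $N$, and $N^\perp$ for the kernel of $\Pi_N$. The letter $\kappa$ denotes a positive constant that may change from line to line.

### 2.2 Generalized subdifferentials and the KL-exponent

We write $\hat\partial$, $\partial$ and $\partial^\infty$ for the regular, limiting and horizon subdifferentials [22, Definition 8.3].

**Definition 1 (KL-exponent).** An lsc function $\Phi$ has *exponent* $\alpha\in[0,1)$ at $\bar x\in\operatorname{dom}\Phi$ if there are $\kappa,\nu>0$ such that
$$
(\Phi(x)-\Phi(\bar x))^\alpha\le\kappa\operatorname{dist}(0,\partial\Phi(x)) \tag{1}
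$$
whenever $\|x-\bar x\|<\nu$ and $0<\Phi(x)-\Phi(\bar x)<\nu$.

We will use two standard facts.

- **(K1)** Let $\mathcal A$ be an affine map whose image $\mathcal L$ contains $\operatorname{dom}\Phi$. If $\Phi$ has exponent $\alpha$ at $\mathcal A(\bar x)$, then $\Phi\circ\mathcal A$ has exponent $\alpha$ at $\bar x$. Indeed, $\partial\Phi=\partial(\Phi|_{\mathcal L})+\mathcal L^\perp$, and the chain rule for surjective maps applies [22, Exercise 10.7].
- **(K2)** If $\Phi$ is convex, $\Phi(\bar x)=\min\Phi=0$, and $\Phi$ has exponent $\alpha$ at $\bar x$, then $\operatorname{dist}(x,\operatorname{argmin}\Phi)\le\kappa\,\Phi(x)^{1-\alpha}$ near $\bar x$ [3, Theorem 5].

Without a constraint qualification, multipliers for (P) need not exist. The following form of the fuzzy sum rule replaces them.

**Lemma 2 (Approximate multipliers).** *Let $F$ be a proper lsc function on a Euclidean space. Let $W$ be a linear subspace, $a\in W$, $\mathcal L=a+W^\perp$ and $\Phi=F+\delta_{\mathcal L}$. Suppose that $y\in\operatorname{dom}\Phi$ and $\xi\in\partial\Phi(y)\cup(\partial F(y)+W)$. Then there are $x^k\to y$, $s^k\in\hat\partial F(x^k)$ and $w^k\in W$ such that*
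$$
F(x^k)\to F(y),\qquad s^k-w^k\to\xi,\qquad (1+\|w^k\|)\,\|\Pi_Wx^k-a\|\to0 .
$$

*Proof.* For $\xi\in\partial F(y)+W$, take $w^k$ constant and use the definition of $\partial F$.

For $\xi\in\partial\Phi(y)$, a diagonal argument lets us assume that $\xi\in\hat\partial\Phi(y)$. By [22, Proposition 8.5], there are a closed ball $B$ centred at $y$ and a $C^1$ function $H$ with $H(y)=\Phi(y)$, $\nabla H(y)=\xi$ and $H<\Phi$ on $B\setminus\{y\}$. Let $x^k$ minimize $F-H+k\|\Pi_W(\cdot)-a\|^2$ over $B$. Then
$$
(F-H)(x^k)+k\|\Pi_Wx^k-a\|^2\le0. \tag{2}
$$
Since $F-H$ is lsc and bounded below on $B$, every cluster point of $\{x^k\}$ lies in $\mathcal L$ and satisfies $F\le H$. Hence $x^k\to y$, and lower semicontinuity forces both terms of (2) to tend to zero.

Put $w^k=-2k(\Pi_Wx^k-a)$. For large $k$, Fermat's rule gives $s^k:=\nabla H(x^k)+w^k\in\hat\partial F(x^k)$, and the three limits follow. ∎

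### 2.3 Piecewise quadratic functions

Let $q$ be $C^2$ near $\bar u\in\mathbb R^r$. We say that $q$ is *of quadratic type at* $\bar u$ if, for each affine subspace $N\ni\bar u$, there is $\kappa$ such that
$$
|q(v)-q(\bar u)|\le\kappa\|\Pi_N\nabla q(v)\|^2\quad\text{for all }v\in N\text{ near }\bar u. \tag{3}
$$

**Definition 3.** A proper lsc function $f$ is *piecewise quadratic* if
$$
f=\min_{i}\,(q_i+\delta_{S_i}), \tag{4}
$$
where there are finitely many indices, each $S_i$ is the relative interior of a polyhedron, and each $q_i$ is a polynomial of degree at most two.

A proper lsc function is *piecewise of quadratic type* if, near each $\bar u$ in its domain, it has a representation (4) with every $q_i$ of quadratic type at $\bar u$.

Piecewise quadratic functions include the piecewise linear-quadratic functions of [22] and the number of nonzero entries of a vector. They are closed under finite minima, and under finite sums that remain proper. The next lemma shows that they are piecewise of quadratic type, as is $-\sum_i\log u_i$.

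**Lemma 4.** *A function $q$ is of quadratic type at $\bar u$ in either of the following cases:*

1. *$q$ is a polynomial of degree at most two;*
2. *$q(v)=h(Bv)+\langle b,v\rangle$, where $B$ is linear, $h$ is $C^2$ near $B\bar u$, and $\nabla^2h(B\bar u)$ is positive definite.*

*Proof.* Both forms are preserved by affine substitutions, so we may take $N$ to be the whole space and $\bar u=0$. If $\nabla q(0)\ne0$, then (3) is immediate.

Otherwise $q$ is constant along $K=\ker\nabla^2q(0)$. In the second case this holds because $K=\ker B$ and $b=-B^{\top}\nabla h(0)$. For small $v\in K^\perp$, we have $|q(v)-q(0)|\le\kappa\|v\|^2$ and $\|v\|\le\kappa\|\nabla q(v)\|$. This proves (3). ∎

## 3 Euclidean Jordan algebras

Our reference is [8]. The algebra $\mathcal E$ need not be simple. It has identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and we write $L_xy=x\circ y$.

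A Jordan frame $\mathcal J=[c_1,\dots,c_r]$ is orthonormal. Following [17], we put
$$
\operatorname{Diag}(u,\mathcal J)=\sum_iu_ic_i,\qquad \operatorname{diag}(x,\mathcal J)=(\langle c_1,x\rangle,\dots,\langle c_r,x\rangle).
$$
The eigenvalue map satisfies $\|\lambda(x)-\lambda(y)\|\le\|x-y\|$, see [2].

For an idempotent $p$, the self-adjoint map $L_p$ has eigenspaces $V(p,1)$, $V(p,\frac12)$ and $V(p,0)$. The first is a subalgebra with identity $p$. Any two idempotents satisfy $\langle p,p'\rangle=\langle L_pp',p'\rangle\ge0$.

### 3.1 Block spectral functions

Fix a decomposition $\mathcal E=\mathcal E_1\times\dots\times\mathcal E_m$, where $m=1$ is allowed, and let
$$
\Lambda(x)=(\lambda(x_1),\dots,\lambda(x_m))\in\mathbb R^r.
$$
If $f$ is invariant under permutations within each block, we call $F=f\circ\Lambda$ the *block spectral function induced by* $f$.

**Proposition 5 (after Lourenço and Takeda).** *If $s\in\hat\partial F(x)$, then there are a Jordan frame $\mathcal J$ and $d\in\hat\partial f(\Lambda(x))$ such that $x=\operatorname{Diag}(\Lambda(x),\mathcal J)$ and $s=\operatorname{Diag}(d,\mathcal J)$.*

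*Proof.* For $m=1$, this is part of the subdifferential formula of [17]. In general, freeze all blocks but one, apply that formula, and concatenate the resulting frames. Since $f=F\circ\operatorname{Diag}(\cdot,\mathcal J)$, the vector $d=\operatorname{diag}(s,\mathcal J)$ is a regular subgradient of $f$ at $\Lambda(x)$. ∎

### 3.2 A measure of noncommutativity

Let $T_z=4(L_{z^2}-L_z^2)$. If $z=\operatorname{Diag}(v,\mathcal J)$, then $L_z$ acts as $(v_i+v_j)/2$ on the Peirce space $\mathcal E_{ij}$ of $\mathcal J$ [8, Theorem IV.2.1]. Thus $T_z$ acts there as $(v_i-v_j)^2$. Define $\gamma(z,y)\ge0$ by
$$
\gamma(z,y)^2=\langle T_zy,y\rangle=4\big(\langle z^2,y^2\rangle-\|z\circ y\|^2\big)=\sum_{i<j}(v_i-v_j)^2\|y_{ij}\|^2, \tag{5}
$$
where the $y_{ij}$ are the Peirce components of $y$. For matrices, $\gamma(z,y)$ is the Frobenius norm of $zy-yz$.

By (5), $\gamma$ is symmetric, is a seminorm in each argument, and satisfies $\gamma(z,y)\le2\|z\|\|y\|$. It vanishes exactly when $y$ lies in the sum of the subalgebras $V(p,1)$, with $p$ ranging over the spectral idempotents of $z$. Equivalently, it vanishes exactly when $y$ and $z$ have a common Jordan frame. Finally,
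$$
|v_i'-v_j'|\le t\,|v_i-v_j|\ \text{ for all } i,j\quad\Longrightarrow\quad\gamma(\operatorname{Diag}(v',\mathcal J),y)\le t\,\gamma(z,y). \tag{6}
$$

**Lemma 6 (Almost commuting idempotents).** *For every $a\in\mathcal E$, there are a finite set $\Sigma\subset\mathbb R$ and $\kappa>0$ such that every idempotent $p$ satisfies*
$$
\operatorname{dist}(\langle p,a\rangle,\Sigma)\le\kappa\,\gamma(p,a)^2 .
$$

*Proof.* First let $y$ be an idempotent, with decomposition $y=y_1+y_{1/2}+y_0$ into eigenvectors of $L_p$. Then $\gamma(p,y)=\|y_{1/2}\|$.

Let $y_1=\sum_it_ic_i$ be a spectral decomposition in $V(p,1)$. Both $t_i=\langle c_i,y\rangle$ and $1-t_i=\langle c_i,e-y\rangle$ are nonnegative. Moreover,
$$
\sum_it_i=\langle p,y\rangle=\langle L_py,y\rangle=\sum_it_i^2+\tfrac12\|y_{1/2}\|^2 .
$$
Since $\min(t,1-t)\le2t(1-t)$ on $[0,1]$, the number $\langle p,y\rangle$ is within $\gamma(p,y)^2$ of $\{0,\dots,r\}$.

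Now write $a=\sum_l\beta_le_l$, with distinct eigenvalues $\beta_l$ and spectral idempotents $e_l$. By (6), $\gamma(p,e_l)\le\kappa\,\gamma(p,a)$, where $\kappa$ depends only on $a$. Hence
$$
\Sigma=\Big\{\sum_l\beta_ln_l \;\Big|\; n_l\in\{0,\dots,r\}\Big\}
$$
has the required property. ∎

### 3.3 Lie triple systems

For $y,z\in\mathcal E$, the map $D_{y,z}=L_yL_z-L_zL_y$ is a derivation of $\mathcal E$ [8, Proposition II.4.1]. We will use the identity $T_zy=4D_{y,z}z$.

**Definition 7.** A linear subspace $W\subseteq\mathcal E$ is a *Lie triple system* if $D_{y,z}w\in W$ for all $y,z,w\in W$. An element of $W$ is *regular* if no element of $W$ has more distinct eigenvalues.

For real symmetric or complex Hermitian matrices, the condition reads $[[y,z],w]\in W$.

**Example 8.** Every Jordan subalgebra is a Lie triple system, whether or not it contains $e$. The first three spaces below are subalgebras. The fourth satisfies the commutator condition directly.

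| $W$ | The constraint $x\in a+W^\perp$ prescribes |
|---|---|
| $\operatorname{Diag}(\mathbb R^r,\mathcal J)$ | $\operatorname{diag}(x,\mathcal J)$ |
| block diagonal matrices | the diagonal blocks of $x$ |
| $\{(z,\dots,z)\}\subseteq\mathcal E^m$ | the sum $x_1+\dots+x_m$ |
| $\{y\otimes I+I\otimes z\}$ | both partial traces of $x$ |

Item (ii) of the next lemma adapts the classical conjugacy argument for maximal abelian subspaces [9, Chapter V].

**Lemma 9.** *Let $W$ be a Lie triple system.*

*(i) For $w\in W$ and $x\in\mathcal E$, we have $\gamma(w,\Pi_Wx)\le\gamma(w,x)$.*

*(ii) There is a linear subspace $Y\subseteq\mathbb R^r$ such that, for every $w\in W$, some Jordan frame $\mathcal J$ satisfies $w\in\operatorname{Diag}(Y,\mathcal J)\subseteq W$.*

*Proof.* (i) The map $T_w$ is self-adjoint and positive semidefinite. It preserves $W$, because $T_wy=4D_{y,w}w$. Therefore
$$
\gamma(w,x)^2=\gamma(w,\Pi_Wx)^2+\gamma(w,x-\Pi_Wx)^2 .
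$$

(ii) Choose a regular $z\in W$ and a frame $\mathcal J_0$ that diagonalizes it. Let $Y=\{v\mid\operatorname{Diag}(v,\mathcal J_0)\in W\}$.

Suppose that $y\in W$ and $\gamma(z,y)=0$. In a common frame, the eigenvalues of $y$ are constant on each group of equal eigenvalues of $z$. Otherwise $z+ty$ would have more distinct eigenvalues than $z$ for small $t\neq0$. Thus $y$ is a combination of the spectral idempotents of $z$, so $y\in\operatorname{Diag}(Y,\mathcal J_0)$.

The automorphisms of $\mathcal E$ that preserve $W$ form a compact group $\mathcal H$ of orthogonal maps. Given $w\in W$, choose $A\in\mathcal H$ maximizing $\langle w,Az\rangle$, and put $y=A^{-1}w$. Since $\exp(tD_{y,z})\in\mathcal H$,
$$
0=\frac{d}{dt}\Big|_{t=0}\langle y,\exp(tD_{y,z})z\rangle=\tfrac14\gamma(z,y)^2 .
$$
Hence $y\in\operatorname{Diag}(Y,\mathcal J_0)$, and we may take $\mathcal J=A\mathcal J_0$. ∎

## 4 A transfer principle on affine subspaces

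Throughout this section, $W\subseteq\mathcal E$ is a Lie triple system, $a\in W$ and $\mathcal L=a+W^\perp$. Every affine subspace with normal space $W$ has this form.

### 4.1 An approximate commutation principle

Commutation principles [21, 13] say that a stationary point commutes with its multiplier. If $x\in\mathcal L$ commutes with $w\in W$, then so does $a$, by Lemma 9. This imposes linear equations, taken from a finite list, on the eigenvalues of $x$. In its exact form, this observation is familiar from the work of Horn [11] and Kirwan [15].

We need a version for points that are stationary only up to an error $\epsilon$. The difficulty is that the eigenvalue gaps of $w$ can be arbitrarily small. We therefore fix a threshold $\eta$. Gaps below $\eta$ are closed, at a cost of order $\eta$. Gaps above $\eta$ give equations with an error of order $\epsilon^2/\eta^2$. In the direction of the multiplier itself, this error drops to $\epsilon^2/\eta$.

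**Proposition 10 (Approximate commutation principle).** *Let $R>0$. There are a finite family $\mathcal M$ of affine subspaces of $\mathbb R^r$ and $\kappa>0$ with the following property.*

*Let $x=\operatorname{Diag}(u,\mathcal J')$ and $s=\operatorname{Diag}(d,\mathcal J')$ for some Jordan frame $\mathcal J'$. Let $w\in W$ and $\epsilon,\eta\in(0,1]$ satisfy*
$$
\|x\|\le R,\qquad\|s-w\|\le\epsilon,\qquad(1+\|w\|)\,\|\Pi_Wx-a\|\le\epsilon^2. \tag{7}
$$
*Let $\theta$ be the largest gap $\lambda_k(w)-\lambda_{k+1}(w)$ not exceeding $\eta$, with $\theta=0$ if there is none. Then there are $M\in\mathcal M$ and $\bar d\in M^\perp$ such that*
$$
\operatorname{dist}(u,M)\le\kappa\frac{\epsilon^2}{\eta^2},\qquad\|d-\bar d\|\le\epsilon+\kappa\theta,\qquad|\langle\bar d,u-v\rangle|\le\kappa\frac{\epsilon^2}{\eta}\quad\text{for all } v\in M. \tag{8}
$$

*Proof.* All constants below depend only on $\mathcal E$, $W$, $a$ and $R$. We will take $\mathcal M$ to be closed under coordinate permutations, so we may reorder $\mathcal J'=[c_1',\dots,c_r']$ to have $d=\lambda(s)$. Put $\omega=\lambda(w)$. Then $\|d-\omega\|\le\epsilon$.

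By Lemma 9, there are a frame $\mathcal J=[c_1,\dots,c_r]$ and a coordinate permutation $Y'$ of $Y$ such that
$$
w=\operatorname{Diag}(\omega,\mathcal J),\qquad\omega\in Y',\qquad\operatorname{Diag}(Y',\mathcal J)\subseteq W .
$$
Define
$$
p_k=c_1+\dots+c_k,\qquad g_k=\omega_k-\omega_{k+1},\qquad I=\{k<r\mid g_k>\eta\}.
$$

*Step 1: closing the small gaps.* Let
$$
Z=\{v\in Y'\mid v_k=v_{k+1}\text{ for all }k<r\text{ with }k\notin I\},\qquad\bar d=\Pi_Z\omega .
$$
The subspace $Z$ is the kernel of the map $v\mapsto(v_k-v_{k+1})_{k\notin I}$ on $Y'$, and there are only finitely many pairs $(Y',I)$. Hence $\|\omega-\bar d\|\le\kappa\theta$, which gives the second estimate in (8). Since $\theta\le\eta<g_k$ for $k\in I$, we also have
$$
|\bar d_k-\bar d_{k+1}|\le\kappa g_k\quad(k\in I),\qquad\|\bar d\|\le\|w\| . \tag{9}
$$

*Step 2: partial sums for $x$.* This step is a Davis–Kahan type estimate [7], obtained from the doubly stochastic matrix of Hoffman and Wielandt [10]. The numbers $B_{ij}=\langle c_i',c_j\rangle$ are nonnegative, with all row and column sums equal to 1. Therefore
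$$
\sum_{i,j}B_{ij}(d_i-\omega_j)^2=\|s-w\|^2\le\epsilon^2 .
$$
Together with $\|d-\omega\|\le\epsilon$, this gives $\sum_{i,j}B_{ij}(\omega_i-\omega_j)^2\le4\epsilon^2$. Next,
$$
\langle p_k,x\rangle-\sum_{i\le k}u_i=\sum_{j\le k<i}B_{ij}u_i-\sum_{i\le k<j}B_{ij}u_i .
$$
Every pair $(i,j)$ on the right satisfies $|\omega_i-\omega_j|\ge g_k$. It follows that
$$
\Big|\langle p_k,x\rangle-\sum_{i\le k}u_i\Big|\le\frac{4R\epsilon^2}{g_k^2}\qquad(k\in I). \tag{10}
$$

*Step 3: partial sums for $a$.* Since $\gamma(s,x)=0$, Lemma 9 and (7) give
$$
\gamma(w,a)\le\gamma(w,\Pi_Wx)+2\epsilon^2\le\gamma(w-s,x)+2\epsilon^2\le(2R+2)\epsilon .
$$
By (6), $\gamma(p_k,a)\le\kappa\epsilon/g_k$ for $k\in I$.

Let $\Sigma$ be as in Lemma 6. Define $b\in\mathbb R^r$ by requiring $b_1+\dots+b_k$ to be a point of $\Sigma$ nearest to $\langle p_k,a\rangle$, for each $k\le r$. There are finitely many possibilities for $b$, and
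$$
\Big|\langle p_k,a\rangle-\sum_{i\le k}b_i\Big|\le\frac{\kappa\epsilon^2}{g_k^2}\qquad(k\in I). \tag{11}
$$
For $k=r$, the left sides of (10) and (11) vanish, because $p_r=e$ and $\gamma(e,a)=0$.

*Step 4: the affine subspace.* Let $M=b+Z^\perp$. It belongs to a finite family determined by $Y$ and $\Sigma$, and $\bar d\in Z=M^\perp$.

Put $h=u-b-\operatorname{diag}(x-a,\mathcal J)$. Its entries sum to zero. By (10) and (11), its $k$-th partial sum has absolute value at most $\kappa\epsilon^2/g_k^2$ for $k\in I$. For $v\in Z$, summation by parts gives
$$
\langle v,h\rangle=\sum_{k\in I}(v_k-v_{k+1})(h_1+\dots+h_k).
$$
Since $\operatorname{Diag}(v,\mathcal J)\in W$, we also have
$$
\langle v,\operatorname{diag}(x-a,\mathcal J)\rangle=\langle\operatorname{Diag}(v,\mathcal J),\Pi_Wx-a\rangle .
$$
Consequently,
$$
|\langle v,u-b\rangle|\le\kappa\epsilon^2\sum_{k\in I}\frac{|v_k-v_{k+1}|}{g_k^2}+\|v\|\,\|\Pi_Wx-a\|\qquad(v\in Z).
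$$
Taking the supremum over $v\in Z$ with $\|v\|\le1$ gives the first estimate in (8). Taking $v=\bar d$ and using (7) and (9) gives $|\langle\bar d,u-b\rangle|\le\kappa\epsilon^2/\eta$. This is the third estimate, since $\langle\bar d,\cdot\rangle$ is constant on $M$. ∎

### 4.2 Main results

**Theorem 11 (KL-exponent on affine subspaces).** *Let $F$ be the block spectral function induced by a function $f$ that is piecewise of quadratic type. Let $W$ be a Lie triple system, $\mathcal L=a+W^\perp$, $\Phi=F+\delta_{\mathcal L}$ and $\bar x\in\operatorname{dom}\Phi$.*

*(i) $\Phi$ has exponent $3/4$ at $\bar x$.*

*(ii) If $W\cap\partial^\infty F(\bar x)\subseteq\{0\}$ and every element of $W\cap\partial F(\bar x)$ is regular, then $\Phi$ has exponent $1/2$ at $\bar x$.*

*Both statements remain true if $\partial\Phi(x)$ is replaced by $\partial F(x)+W$ in (1).*

*Proof.* Let $\alpha=3/4$ in case (i) and $\alpha=1/2$ in case (ii). Suppose that the conclusion fails. Then there are $y^n\to\bar x$ and $\xi^n\in\partial\Phi(y^n)\cup(\partial F(y^n)+W)$ such that
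$$
0<t_n:=\Phi(y^n)-\Phi(\bar x)<1/n,\qquad\|\xi^n\|<\epsilon_n:=t_n^\alpha/n .
$$
Lemma 2 provides $x^n\to\bar x$, $s^n\in\hat\partial F(x^n)$ and $w^n\in W$ that satisfy (7), with $\epsilon=\epsilon_n$ and a fixed $R$, and also
$$
t_n/2\le F(x^n)-F(\bar x)\le2t_n . \tag{12}
$$
Put $u^n=\Lambda(x^n)$ and $\bar u=\Lambda(\bar x)$. Let $d^n\in\hat\partial f(u^n)$ be given by Proposition 5.

Let $\rho_n=\epsilon_n^{1/(2\alpha)}$. We claim that, along a subsequence, there are a fixed affine subspace $M$ and vectors $\bar d^n\in M^\perp$ such that
$$
\operatorname{dist}(u^n,M)=O(\rho_n),\quad\|d^n-\bar d^n\|=O(\rho_n),\quad\sup_{v\in M}|\langle\bar d^n,u^n-v\rangle|=O(\rho_n^2). \tag{13}
$$

In case (i), apply Proposition 10 with $\eta=\rho_n=\epsilon_n^{2/3}$. The claim follows because $\theta\le\eta$ and $\mathcal M$ is finite.

In case (ii), $\{w^n\}$ is bounded. Otherwise a subsequence of $s^n/\|w^n\|$ would converge to a unit vector in $W\cap\partial^\infty F(\bar x)$. So we may assume that $w^n\to\bar w\in W\cap\partial F(\bar x)$. Fix $\eta\in(0,1]$ smaller than every nonzero eigenvalue gap of $\bar w$. For large $n$, the corresponding gaps of $w^n$ exceed $\eta$. All other gaps of $w^n$ vanish, since $\bar w$ is regular. Proposition 10 therefore applies with $\theta=0$, and gives (13) with $\rho_n=\epsilon_n$.

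The rest of the proof is the same in both cases. After passing to a further subsequence, one piece $(q,S)$ of the representation (4) near $\bar u$ satisfies $u^n\in S$ and $f(u^n)=q(u^n)$ for all $n$. By (12), $q(\bar u)=F(\bar x)$.

Let $A$ be the affine hull of $S$. Since $S$ is open in $A$ and $f\le q$ on $S$, the definition of a regular subgradient gives
$$
d^n-\nabla q(u^n)\in A^\perp . \tag{14}
$$
The affine subspace $N=A\cap M$ contains $\bar u$. Let $v^n$ be the point of $N$ nearest to $u^n$. On $A$, the distance to $N$ is at most a constant times the distance to $M$. Hence $\|u^n-v^n\|=O(\rho_n)$.

By Taylor's formula, (14) and (13),
$$
\begin{aligned}
q(u^n)-q(v^n)&=\langle d^n,u^n-v^n\rangle+O(\rho_n^2)\\
&=\langle\bar d^n,u^n-v^n\rangle+O(\rho_n^2)=O(\rho_n^2).
\end{aligned}
$$
Since $\Pi_N$ annihilates both $A^\perp$ and $M^\perp$,
$$
\Pi_N\nabla q(v^n)=\Pi_N\big(\nabla q(v^n)-\nabla q(u^n)\big)+\Pi_N(d^n-\bar d^n)=O(\rho_n).
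$$
By (3), $q(v^n)-q(\bar u)=O(\rho_n^2)$. Combining these estimates with (12), we obtain
$$
t_n=O(\rho_n^2)=O(\epsilon_n^{1/\alpha})=O(t_n/n^{1/\alpha}),
$$
which is a contradiction. ∎

**Example 12 (Sharpness).** In $\mathcal S^2$, let $\Omega$ be the set of matrices with eigenvalues $(1,0)$. Take $F=\frac12\operatorname{dist}(\cdot,\Omega)^2$ and prescribe the diagonal $(1,0)$. For $x(t)=\begin{pmatrix}1&t\\t&0\end{pmatrix}$, we have
$$
\Phi(x(t))=\Big(\sqrt{\tfrac14+t^2}-\tfrac12\Big)^2=t^4+O(t^6).
$$
No exponent smaller than $3/4$ is valid at $x(0)$.

**Corollary 13 (Composite functions).** *Let $F$ and $G$ be block spectral functions on Euclidean Jordan algebras $\mathcal E$ and $\mathcal E'$, induced by piecewise quadratic functions. Let $\mathcal B:\mathcal E\to\mathcal E'$ be a linear map whose adjoint $\pi$ satisfies*
$$
\pi(D_{y,z}w)=D_{\pi y,\pi z}\,\pi w\qquad\text{for all }y,z,w\in\mathcal E'.
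$$
*Then, for every $b\in\mathcal E'$, the function $x\mapsto F(x)+G(\mathcal Bx-b)$ has exponent $3/4$ throughout its domain.*

*Proof.* The space $W=\{(\pi z,-z)\mid z\in\mathcal E'\}$ is a Lie triple system in $\mathcal E\times\mathcal E'$, and $W^\perp$ is the graph of $\mathcal B$. Apply Theorem 11 to $(x,y)\mapsto F(x)+G(y)$ on $(0,-b)+W^\perp$, and then use (K1). ∎

The hypothesis holds whenever $\pi$ is a Jordan homomorphism. Taking $\mathcal B$ to be the identity covers $F(x)+G(x-b)$. Taking $\mathcal E'=\mathbb R\times\dots\times\mathbb R$ covers $F(x)+G(\operatorname{diag}(x,\mathcal J))$ for *every* piecewise quadratic $G$, symmetric or not.

### 4.3 Alternating projections

Alternating projections are a classical way to construct matrices with a prescribed spectrum and diagonal [5], and are also used to design tight frames [24]. Zhu and Li [26] proved convergence for frame design by means of the KL property. Theorem 11 supplies an explicit exponent, which a standard argument [1] turns into a rate.

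**Corollary 14.** *Let $Q\subseteq\mathbb R^r$ be a nonempty symmetric finite union of polytopes, and let $\Omega=\lambda^{-1}(Q)$. Starting from any $x^0\in\mathcal L$, let $y^k$ be any point of $\Omega$ nearest to $x^k$, and let $x^{k+1}$ be the point of $\mathcal L$ nearest to $y^k$. Then $\{x^k\}$ converges to some $x^*$, and*
$$
\|x^k-x^*\|=O(k^{-1/2}).
$$
*This holds even if $\Omega\cap\mathcal L=\emptyset$, and the rate cannot be improved in general.*

*Proof.* The function $F=\frac12\operatorname{dist}(\cdot,\Omega)^2$ is induced by the piecewise quadratic function $\frac12\operatorname{dist}(\cdot,Q)^2$. We have $x^k-y^k\in\partial F(x^k)$ by [22, Example 8.53], and $y^k-x^{k+1}\in W$. With Pythagoras' theorem, this gives
$$
x^k-x^{k+1}\in\partial F(x^k)+W,\qquad F(x^{k+1})\le F(x^k)-\tfrac12\|x^k-x^{k+1}\|^2 .
$$
Let $t_k=F(x^k)-\lim_jF(x^j)$. If some $t_k$ vanishes, the sequence is eventually constant. So assume that $t_k>0$ for all $k$.

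The sequence $\{x^k\}$ is bounded, and $F$ is constant on its compact set of cluster points. Cover this set by finitely many neighbourhoods from Theorem 11. For large $k$, we obtain
$$
t_k^{3/2}\le\kappa\|x^k-x^{k+1}\|^2\le2\kappa(t_k-t_{k+1}).
$$
Hence $t_{k+1}^{-1/2}-t_k^{-1/2}\ge1/(4\kappa)$, so $t_k=O(k^{-2})$. By the Cauchy–Schwarz inequality,
$$
\sum_{j=k}^{2k-1}\|x^j-x^{j+1}\|\le\sqrt{2kt_k}=O(k^{-1/2}).
$$
Summing over $k,2k,4k,\dots$ proves convergence at the stated rate.

In Example 12, one iteration sends $x(t)$ to $x(t/\sqrt{1+4t^2})$. Thus $t^{-2}$ increases by 4 at each step, and the rate is attained. ∎

Since $\Omega$ may be nonconvex, the corollary does not assert that $x^*\in\Omega$.

## 5 The KL-exponent of sums of spectral functions

Let $\ell_1,\dots,\ell_m$ be nonzero linear forms on $\mathbb R^n$. With the same coefficients, they define linear maps $\mathcal E^n\to\mathcal E$. We consider
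$$
\Psi(x)=\sum_{j=1}^mF_j(\ell_j(x)+a_j),\qquad x\in\mathcal E^n, \tag{Sum}
$$
where $a_j\in\mathcal E$ and each $F_j$ is induced by a symmetric piecewise quadratic function.

### 5.1 Three summands

Corollary 13 settles the case of two shifted functions of one variable. With a third function, the square-root error created by one tangency can be fed into another.

**Proposition 15 (Three shifted spectral functions).** *For every $n\ge1$, there are $a_1,a_2,a_3\in\mathcal S^{2n}$ and spectral functions $F_1,F_2,F_3$, induced by finite convex piecewise linear functions, such that*
$$
\Psi_0(x)=F_1(x+a_1)+F_2(x+a_2)+F_3(x+a_3)
$$
*has no exponent smaller than $1-2^{-n}$ at its unique minimizer.*

*Proof.* For $z\in\mathbb C$, let
$$
X(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\\operatorname{Im}z&-\operatorname{Re}z\end{pmatrix},
$$
whose eigenvalues are $\pm|z|$. The matrices $a_j$ are block diagonal, with $n$ blocks of order two. The $k$-th block of $a_3$ is $4kI+X(-1)$. For $j\in\{1,2\}$, the $k$-th block of $a_j$ is $-4kI+X(1)$ if $k\equiv j\pmod2$, and $-4kI+X(-\mathrm i)$ otherwise.

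Let $\sigma_l$ denote the sum of the $l$ largest eigenvalues. Put $\varphi_{j,l}(x)=\sigma_l(x+a_j)-\sigma_l(a_j)$, with the convention $\varphi_{j,-1}=0$. Let $\Psi_0$ be the sum of the positive parts of the following functions:

- (a) $\pm\varphi_{3,2n}=\pm\operatorname{tr}$, together with $\varphi_{1,2k}$ and $\varphi_{3,2k}$ for $1\le k<n$;
- (b) $\varphi_{3,2k-1}$ for $1\le k\le n$;
- (c) $\varphi_{j,2k-1}+\varphi_{j,2k-3}$ for $1\le k\le n$, where $j\in\{1,2\}$ and $j\equiv k\pmod 2$.

Grouping the terms by their first index shows that $\Psi_0$ has the required form. Clearly $\Psi_0\ge0=\Psi_0(0)$.

We first show that $0$ is the only minimizer. Suppose that $\Psi_0(x)=0$, and let $p_k$ be the orthogonal projection onto the first $2k$ coordinates. Ky Fan's principle says that $\langle p,y\rangle\le\sigma_l(y)$ for every orthogonal projection $p$ of rank $l$, with equality only if $p$ commutes with $y$. For $k<n$, it gives
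$$
\langle p_k,x\rangle\le\varphi_{1,2k}(x)\le0,\qquad\langle I-p_k,x\rangle\le\varphi_{3,2n-2k}(x)\le0 .
$$
Since $\operatorname{tr}x=0$, equality holds throughout. Thus $x$ commutes with every $p_k$ and its diagonal blocks have trace zero. In other words, $x=X(z_1)\oplus\dots\oplus X(z_n)$.

Consider any matrix of this form with all $|z_k|<1$. The eigenvalues of different blocks of $x+a_j$ then lie in disjoint intervals. The functions in (a) vanish, those in (b) are the numbers $|z_k-1|-1$, and those in (c) are
$$
|z_1+1|-1\qquad\text{and}\qquad|z_k+1|+|z_{k-1}-\mathrm i|-2\quad(2\le k\le n).
$$
The discs $|z-1|\le1$ and $|z+1|\le1$ meet only at $0$. Hence $\Psi_0(x)=0$ forces $z_1=0$, then $z_2=0$, and so on. So $0$ is an isolated minimizer, and by convexity it is the only one.

Now let $0<t\le1/4$, and put
$$
t_n=t,\qquad t_{k-1}=4t_k^2,\qquad z_k=t_k^2+\mathrm it_k .
$$
Then
$$
|z_k-1|\le1,\qquad|z_k+1|\le1+2t_k^2,\qquad|z_k-\mathrm i|\le1-t_k/2 .
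$$
At the corresponding matrix $x$, only the first function in (c) can be positive. Since $4t_1=(4t)^{2^{n-1}}$, we have $\Psi_0(x)\le2t_1^2=O(t^{2^n})$, whereas $\|x\|\ge t$. By (K2), every valid exponent $\alpha$ satisfies $2^n(1-\alpha)\le1$. ∎

### 5.2 The classification

A *circuit* is a minimal set $C\subseteq\{1,\dots,m\}$ for which $(\ell_j)_{j\in C}$ is linearly dependent. We call $\alpha\in[0,1)$ a *uniform exponent* if every function (Sum) has exponent $\alpha$ throughout its domain, for all choices of $\mathcal E$, $F_j$ and $a_j$.

**Theorem 16 (Trichotomy for sums of spectral functions).**

*(i) If there is no circuit, the smallest uniform exponent is $1/2$.*

*(ii) If circuits exist and are pairwise disjoint, the smallest uniform exponent is $3/4$.*

*(iii) If two distinct circuits meet, there is no uniform exponent.*

*All lower bounds hold already for convex functions of real symmetric matrices.*

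*Proof.* Multiplying $\ell_j$ by a nonzero scalar can be absorbed into $F_j$ and $a_j$, so we may rescale the forms freely.

Let $B$ index a basis of the span of the forms. Each $j\notin B$ lies in a unique circuit $C_j\subseteq B\cup\{j\}$. The relations supported on these circuits span all linear relations among the forms. In particular, if the $C_j$ are pairwise disjoint, then they are the only circuits.

*Upper bounds.* In cases (i) and (ii), rescale so that $\sum_{i\in C}\ell_i=0$ for every circuit $C$. The image of $x\mapsto(\ell_1(x),\dots,\ell_m(x))$ is then $W^\perp$, where $W\subseteq\mathcal E^m$ consists of the tuples that are constant on each circuit and zero outside the circuits.

This $W$ is a Jordan subalgebra, so Theorem 11(i) and (K1) give the exponent $3/4$. In case (i) we have $W=\{0\}$, and Theorem 11(ii) gives $1/2$.

*Lower bounds.* In case (i), take $F_1=\|\cdot\|^2$, $a_1=0$, and all other functions equal to zero.

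In case (ii), choose $j_2\notin B$ and $j_1\in B\cap C_{j_2}$. In case (iii), two of the $C_j$ must meet, so choose distinct $j_2,j_3\notin B$ and $j_1\in C_{j_2}\cap C_{j_3}\subseteq B$.

For $i\in B\setminus\{j_1\}$, take $F_i=\delta_{\{0\}}$ and $a_i=0$. This confines $x$ to a subspace $\mathcal U$. On $\mathcal U$, the two or three chosen forms coincide after rescaling, and define a surjection $\ell:\mathcal U\to\mathcal E$. Setting all unused functions to zero, we obtain
$$
\Psi=\Psi_0\circ\ell+\delta_{\mathcal U},
$$
where $\Psi_0$ is an arbitrary sum of two, respectively three, shifted spectral functions. By composing with a linear right inverse of $\ell$, we see that the error bound in (K2) for $\Psi$ implies the same bound for $\Psi_0$. The proof of Proposition 15 now gives (iii).

For (ii), work in $\mathcal S^2$ and take
$$
c=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Psi_0(x)=\operatorname{dist}(x,\mathcal S^2_+)^2+\operatorname{dist}(c-x,\mathcal S^2_+)^2 .
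$$
The minimizers form the segment from $0$ to $c$. At $\begin{pmatrix}1/2&t\\t&0\end{pmatrix}$, the value of $\Psi_0$ is $O(t^4)$, while the distance to this segment is $\sqrt2\,|t|$. By (K2), every uniform exponent is at least $3/4$. ∎

**Example 17 (Graphs).** Consider $\sum_{ij}F_{ij}(x_i-x_j+a_{ij})$, with one term for each edge of a loopless multigraph. The circuits are the cycles of the graph. The best uniform exponent is therefore $1/2$ for forests, and $3/4$ when there are cycles but no two share an edge. For every other graph, no uniform exponent exists.
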